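# A LARGE-UPDATE INFEASIBLE INTERIOR POINT METHOD FOR SECOND-ORDER CONE OPTIMIZATION WITH LARGE SPARSE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study second-order cone optimization with $n$ variables, $m$ independent equations and $N$ cones of arbitrary dimensions. We assume an optimal pair with zero duality gap and a known bound $x^*+s^*\preceq\xi e$. Under these assumptions, Kheirfam's method reduces an initial error $\epsilon_0$ to $\epsilon$ by solving $35N\log(\epsilon_0/\epsilon)$ Nesterov-Todd systems. We give a randomized method that needs $4\log(\epsilon_0/\epsilon)+O(\log 2n)$ main iterations, at an average cost of $\tilde O(\mathrm{nnz}(A)+n+Nm+m^\omega)$ operations each. Here $\omega$ is a matrix multiplication exponent, arithmetic is exact, and $\tilde O$ hides powers of $\log n$ and $\log\log(\epsilon_0/\epsilon)$. If the cones carry at least $m$ nonzeros on average, then up to such factors a digit of accuracy costs as much as one least-squares solve by sketching.

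**Keywords:** Second-order Cone Optimization, Infeasible Interior-point Method, Nesterov-Todd Scaling, Randomized Algorithm, Polynomial Complexity.

**MSC:** 90C51, 68W20.

## 1. INTRODUCTION

Let $\mathcal L^k=\{x\in\mathbf R^k: x_1\ge\|x_{2:k}\|\}$, $\mathcal K=\mathcal L^{n_1}\times\dots\times\mathcal L^{n_N}$ and $n=\sum_jn_j$. Second-order cone optimization (SOCO) concerns the pair

$$\min\{c^Tx:\ Ax=b,\ x\in\mathcal K\},\qquad(P)$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal K\},\qquad(D)$$

where $A=(A^1,\dots,A^N)\in\mathbf R^{m\times n}$ has rank $m$ and $\mathrm{nnz}(A)$ nonzeros. We write $\preceq$ for the order induced by $\mathcal K$, and put $e^j=(1;0;\dots;0)$ and $e=(e^1;\dots;e^N)$. As in [12], we are given $\xi>0$ such that some optimal solutions satisfy

$$(x^*)^Ts^*=0,\qquad x^*+s^*\preceq\xi e.\tag{1}$$

A triple with $x,s\in\mathcal K$ is *$\epsilon$-optimal* if $x^Ts$, $\|b-Ax\|$ and $\|c-A^Ty-s\|$ are at most $\epsilon$. We put

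$$r_b^0=b-\xi Ae,\qquad r_c^0=c-\xi e,\qquad\epsilon_0=\max\{2N\xi^2,\|r_b^0\|,\|r_c^0\|\},$$

and assume $0<\epsilon\le\epsilon_0$.

Infeasible interior-point methods with full steps originate with Roos [22], and were carried over to SOCO by Zangiabadi, Gu and Roos [27]. Kheirfam [12, Theorem 4.7] proved that $35N\log(\epsilon_0/\epsilon)$ full Nesterov-Todd (NT) steps suffice. The factor $N$ drops to $\sqrt N$ for feasible methods [19], and also for infeasible starts if a homogeneous model is used [20]. Weighted barriers give about $\sqrt m$ iterations for linear optimization (LO) [14] and for semidefinite optimization [24].

A second line of work shares the linear algebra between iterations. For LO, the cost per digit was brought close to $n^\omega$ in [7], and to $n^{\omega+o(1)}$ for every $\omega$ by Jiang, Kyng and Zöcklein [11]. A bound of the first kind for SOCO is in [26]. For $n\gg m$, LO can be solved in $\tilde O(nm+m^{2.5})$ operations [2]. Liu et al. [16] obtained $\tilde O(nm+m^6\sqrt n)$ for blocks of bounded dimension. All these bounds are at least $nm$, which may far exceed the input size when the cones are large and sparse.

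In this paper we show that, under (1), a randomized method finds an $\epsilon$-optimal solution with an expected number of

$$\tilde O\big((\mathrm{nnz}(A)+n+Nm+m^\omega)\log(2\epsilon_0/\epsilon)\big)$$

exact real operations. Its barrier update parameter is $\theta=1/4$, against $1/(7N)$ in [12]. For example, take $m$ convex quadratic constraints in $m$ variables, each given in conic form by $\Theta(m)$ rows and nonzeros. Up to logarithms, a digit then costs $m^\omega$. By comparison, $nm$ is of order $m^3$, and $\sqrt N$ factorizations cost $m^{\omega+1/2}$.

The closest earlier work is [11], which makes large updates for LO by randomized mirror descent in the variable $x-s$, using an explicit $n\times n$ projection. We also borrow the following ideas:

- sampled exponential weights [10];
- sketches that detect changes over dyadic time intervals [2, 3];
- weights that dominate leverage scores [14];
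- the Lewis weight iteration and its sampling analysis [8];
- weight doubling [4] and recursion on a residual [23].

Two ingredients appear to be new. One is a sampled step that needs no projection and charges a cone for its nonzeros and its leverage, rather than $m$ operations per coordinate. The other is a way to renew the weights in $O(\log m)$ rounds after a large update, which can change the leverage scores drastically.

Section 2 collects the tools and Section 3 states the algorithm. Section 4 analyzes the new step and ends with the main theorem. Section 5 discusses the limits of the result.

## 2. PRELIMINARIES

Arithmetic operations, comparisons, square roots, exponentials and uniform random numbers have unit cost. We fix $\omega>2$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Let

$$L=\log 2n+\log(2+\log(\epsilon_0/\epsilon)).$$

The symbol $\tilde O$ hides a fixed power of $L$. *With high probability* (w.h.p.) means with probability at least $1-\exp(-CL)$, for a constant $C$ as large as we wish. Unmarked norms are Euclidean or spectral. Between symmetric matrices, $\preceq$ is the semidefinite order.

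We use the Jordan algebra of $\mathcal L^k$ and its quadratic representation $P(\cdot)$; see [9]. The eigenvalues of $x\in\mathbf R^k$ are $x_1\pm\|x_{2:k}\|$, and $x^{-1}$, $\exp x$, $\sinh x$ are defined through them. We often use

$$\pm h\preceq\sqrt2\|h\|e\quad(h\in\mathbf R^k),\qquad\|x\|\le\min\{\sqrt2x_1,\lambda_{\max}(x)\}\quad(x\in\mathcal L^k).$$

For $x\in\operatorname{int}\mathcal K$ and a positive vector $\gamma\in\mathbf R^N$, define

$$|h|_x=\min\{t:\pm h\preceq tx\},\qquad\mathcal C(\gamma)=\{(x,s):x\in\operatorname{int}\mathcal K,\ s^j\succeq\gamma_j(x^j)^{-1}\text{ for all }j\}.$$

**Lemma 2.1.** *The set $\mathcal C(\gamma)$ is convex and closed under adding elements of $\mathcal K\times\mathcal K$.*

*Proof.* The first two derivatives of $x^{-1}$ in direction $h$ are $-P(x^{-1})h$ and $2P(x^{-1/2})(P(x^{-1/2})h)^2$. The first lies in $-\mathcal K$ if $h\in\mathcal K$, and the second always lies in $\mathcal K$. □

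**Lemma 2.2.** *For $x,s\in\operatorname{int}\mathcal K$ one can compute, in $\tilde O(n)$ operations, a block diagonal automorphism $G$ of $\mathcal K$ with $G^{-T}x=Gs$, such that $G$ and $G^{-T}$ have $O(\log 2n)$ nonzeros per column. The map $(x',s')\mapsto(G^{-T}x',Gs')$ is a bijection of every $\mathcal C(\gamma)$. If $(x,s)\in\mathcal C(\gamma)$, then $(Gs)^j\succeq\sqrt{\gamma_j}e^j$.*

*Proof.* Consider one cone $\mathcal L^k$. The NT point $g=P(x^{1/2})(P(x^{1/2})s)^{-1/2}$ satisfies $P(g)s=x$ [19] and costs $O(k)$ operations.

We construct an orthogonal matrix $V_0$ that maps $g_{2:k}$ to a multiple of the first unit vector. Treat the two halves of $g_{2:k}$ recursively, and then combine the two leading rows by a plane rotation. Each level adds at most one nonzero to each column.

The matrix $V=\operatorname{diag}(1,V_0)$ is an automorphism of the algebra. Put $G=VP(g)^{1/2}=P(Vg)^{1/2}V$. Since $P(Vg)$ is diagonal outside its leading $2\times2$ block, the sparsity claim follows. The identity $(G^{-T}x')^{-1}=G(x')^{-1}$ gives the bijection. Finally, $v=Gs$ satisfies $v\succeq\gamma_jv^{-1}$, so its eigenvalues are at least $\sqrt{\gamma_j}$. □

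A *sparse scaling* is a block diagonal matrix whose blocks come from Lemma 2.2, possibly from different pairs. Then $G^j(A^j)^T$ has $O(\mathrm{nnz}(A^j)\log 2n)$ nonzeros.

**Lemma 2.3.** *The function $\psi(u)=\cosh u_1\cosh\|u_{2:k}\|$ satisfies*

$$\nabla\psi(u)=\sinh u,\qquad\|\nabla\psi\|\le\sqrt2\psi,\qquad0\preceq\nabla^2\psi\preceq2\psi I,\qquad\|u\|\le\log(4\psi(u)).$$

*Proof.* Put $\alpha=u_1$ and $\beta=\|u_{2:k}\|$. Both $\nabla\psi$ and $\sinh u$ equal $(\sinh\alpha\cosh\beta;\ \cosh\alpha\sinh\beta\,u_{2:k}/\beta)$. The Hessian has eigenvalues $\cosh(\alpha\pm\beta)$ and $\cosh\alpha\sinh\beta/\beta$. Also $4\psi\ge\exp(|\alpha|+\beta)$. □

The *leverage scores* $\sigma_i$ of a matrix are the diagonal entries of the orthogonal projector onto its range. We quote the following results.

**Lemma 2.4.** *Let $B\in\mathbf R^{n\times m}$ have rank $m$ and rows $b_i^T$.*

(a) ([5, 6, 18]) *In $\tilde O(\mathrm{nnz}(B)+n+m^\omega)$ operations one finds, w.h.p., numbers $\tilde\sigma_i\in[\sigma_i,2\sigma_i]$ and, for given $c$, a vector $y$ with $\|c-By\|\le3\min_{y'}\|c-By'\|$.*

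(b) ([6, 25]) *Let $\chi_i$ be independent Bernoulli variables with positive means $\pi_i\ge\min\{1,C_0L\sigma_i\}$, where $C_0$ is a large constant. Then $\sum_i\chi_ib_ib_i^T/\pi_i\succeq\frac12B^TB$ w.h.p.*

(c) ([1]) *Given $q\ge2$ vectors and $0<\alpha<1$, a normalized random sign matrix with $O(\alpha^{-2}\log q)$ rows preserves all their squared norms within factors $1\pm\alpha$, with probability at least $0.95$.*

(d) ([21, Theorem 3.1]) *Let $Y_t$ be martingale differences in a Euclidean space, and let $\mathbb E_t$ denote expectation given the past. If $\|Y_t\|\le1$ and $\sum_t\mathbb E_t\|Y_t\|^2\le1$, then $\Pr\{\|\sum_tY_t\|\ge\alpha\}\le2\exp(1-\alpha)$.*

(e) ([13, Lemma 6.3 and Theorem 4.12]) *Let $v_i$ be independent bounded random vectors, $\varepsilon_i$ independent random signs, $\mathcal Y$ a bounded set and $\alpha>0$. Then*

$$\mathbb E\exp\Big(\alpha\sup_{y\in\mathcal Y}\Big|\sum_i(|v_i^Ty|-\mathbb E|v_i^Ty|)\Big|\Big)\le\mathbb E\exp\Big(4\alpha\sup_{y\in\mathcal Y}\Big|\sum_i\varepsilon_iv_i^Ty\Big|\Big).$$

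## 3. THE STATEMENT OF THE ALGORITHM

### 3.1. *The Feasible SOCO Problem*

In this subsection, and in Sections 4.1–4.5, $(P)$ and $(D)$ denote a strictly feasible pair. The algorithm applies these results to the enlarged pair of Section 3.2. Put

$$w_j^0=\Big\lceil\frac{n_j+\mathrm{nnz}(A^j)}m\Big\rceil,\qquad R=\lfloor\log_2m\rfloor+5,\qquad\Omega=3\sum_jw_j^0+8mR.$$

Then

$$m\Omega=\tilde O(\mathrm{nnz}(A)+n+Nm+m^2),\qquad\Omega=O(n\log 2n).\tag{2}$$

A weight vector $w$ is *admissible* if $w\ge w^0$ and $\sum_jw_j\le\Omega$. The wide neighborhood $\mathcal N(\mu,w)$ consists of the feasible triples with

$$x^Ts\le4\Omega\mu,\qquad(x,s)\in\mathcal C(\mu w/16).$$

With each iterate we carry a preconditioner. Let $\rho=C_1L^2$, where the constant $C_1$ is fixed in Lemma 4.6.

**Definition 3.1.** A *$\mu$-frame* consists of a strictly feasible $(x,y,s)$, admissible weights $w$, a sparse scaling $G$, and a matrix $E\in\mathbf R^{n\times k}$ with $k=\tilde O(m)$ that can be applied in $\tilde O(n)$ operations. The matrix $Z=(AE)^T$ has rank $m$, and $W=(Z^TZ)^{-1}Z^T$ is stored. With $B=GA^T$ and $M=\sqrt\mu BW$, we require:

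- **(F1)** $x^Ts\le4\Omega\mu$.
- **(F2)** $(G^{-T}x)^j$ and $(Gs)^j$ are both $\succeq\sqrt{\mu w_j}\,e^j/(4R)$.
- **(F3)** $\|M\|\le1$, and the row blocks of $M$ satisfy $\|M^j\|_F^2\le w_j$.
- **(F4)** For every $f\in\mathbf R^k$ we have $|Ef|_x\le17nR\|f\|_\infty$, and some $h$ satisfies $Ah=AEf$ and $|h|_x\le\rho\|f\|_\infty$.

Condition (F3) limits the sampling noise that reaches each cone. Condition (F4) makes small violations of $Ax=b$ repairable. Its vector $h$ is never computed.

### 3.2. *The Perturbed Problem*

We add one equation and two cones of dimension one, in a variant of the artificial problem of [17]. The numbers $w^0$, $R$ and $\Omega$ refer to the enlarged problem, with all added entries counted as nonzeros. They are therefore known in advance.

Apply Lemma 2.4(a) to $A^T$ and $c$. Let $y^{ls}$ be the resulting vector and $\tilde\varphi_j$ the sum of the estimates $\tilde\sigma_i$ over cone $j$. For the two new cones put $\tilde\varphi_j=0$. W.h.p. the weights

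$$w_j=w_j^0+2\tilde\varphi_j+2\tag{3}$$

are admissible. Let $\hat e^j=\sqrt{w_j}e^j$ for $j\le N$, and put

$$\hat r_b=b-\xi A\hat e,\qquad\hat r_c=c-\xi\hat e,\qquad t=\hat r_b^Ty^{ls},\qquad\Gamma=5\Omega\xi^2.$$

Consider $(x;\nu_p;x_0)$ and $(s;s_0;\nu_d)$ in $\mathcal K\times\mathbf R_+^2$, subject to

$$\begin{aligned}b-Ax&=\nu_p\hat r_b,&x_0&=\Gamma+\hat r_c^T(x-\xi\hat e)+t(\nu_p-1),\\c-A^Ty-s&=\nu_d\hat r_c,&s_0&=\Gamma-\hat r_b^Ty-t(\nu_d-1).\end{aligned}\tag{4}$$

The enlarged primal problem minimizes $c^Tx+(\Gamma+t)\nu_p$ subject to the first line. Its matrix has full row rank, and the second line is its dual feasibility condition. The point

$$x=s=\xi\hat e,\quad y=0,\quad\nu_p=\nu_d=1,\quad x_0=s_0=\Gamma\tag{5}$$

has gap at most $11\Omega\xi^2$ and lies in $\mathcal N(3\xi^2,w)$.

To return to the original problem, put $f=\xi(\sqrt\Omega e-\hat e)\in\mathcal K$ and

$$x'=\frac{x+\nu_pf}{1+\nu_p(\sqrt\Omega-1)},\qquad(y',s')=\frac{(y,\ s+\nu_df)}{1+\nu_d(\sqrt\Omega-1)}.\tag{6}$$

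**Lemma 3.2.** *Assume (1), and that the above use of Lemma 2.4(a) succeeds. If a feasible point of (4) has gap at most $\nu\Omega\xi^2$ with $\nu\le1$, then $(x',y',s')$ is $7\nu\Omega^2\epsilon_0$-optimal.*

*Proof.* Substitute $(x^*,y^*,s^*)$ and $\nu_p=\nu_d=0$ in (4). With $\varrho=(x^*-\xi\hat e)^TA^T(y^{ls}-y^*)$, this gives

$$s_0^*=\Gamma+\varrho,\qquad x_0^*=\Gamma-\varrho+(\xi\hat e-x^*)^T(\xi\hat e-s^*).$$

By (1), the last product is nonnegative, and $\|\xi\hat e-x^*\|$ and $\|s^*\|$ are at most $\sqrt\Omega\xi$. Also $\|A^T(y^{ls}-y^*)\|\le4\|s^*\|$. Hence $|\varrho|\le4\Omega\xi^2$ and $x_0^*,s_0^*\ge\Omega\xi^2$. So this point is feasible, with zero gap.

Differences of primal feasible points are orthogonal to differences of dual slacks. Comparing the given point with the one just constructed, and then with (5), we obtain

$$\nu_p+\nu_d\le\nu,\qquad\xi\hat e^T(x+s)\le12\Omega\xi^2.$$

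Direct substitution gives

$$b-Ax'=\frac{\nu_p\sqrt\Omega}{1+\nu_p(\sqrt\Omega-1)}\,r_b^0,$$

and likewise for the dual residual. Since $f\preceq\sqrt\Omega\xi\hat e$,

$$(x')^Ts'\le\nu\Omega\xi^2+12\nu\Omega^{3/2}\xi^2+\nu\Omega N\xi^2\le14\nu\Omega^2\xi^2\le7\nu\Omega^2\epsilon_0.\qquad\square$$

**Algorithm 1:** *A large-update infeasible method*

1. Build (4), put $\mu:=3\xi^2$, and construct a $\mu$-frame at (5) (Lemma 4.6).
2. Repeat $K=\lceil4\log(84\Omega^2\epsilon_0/\epsilon)\rceil$ times:
   - Put $w^{(1)}:=w^0$ and declare all cones open.
   - For $l=1,\dots,R$:
     - *Long step:* use the current frame to find $(x_l,y_l,s_l)\in\mathcal N(3\mu/4,w^{(l)})$ (Lemma 4.4).
     - *Row selection:* obtain $G_l$ from $(x_l,s_l)$ by Lemma 2.2. Apply Lemma 4.5 to $G_lA^T$ and $w^{(l)}$, obtaining $D_l$ and $\mathcal J_l$.
     - Close the cones in $\mathcal J_l$. Double the weights of those still open to obtain $w^{(l+1)}$.
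   - *$\mu$-update:* put $\mu:=3\mu/4$ and assemble a new frame (Lemma 4.6).
3. Return (6), formed from the point of the last frame.

## 4. THE NEW STEP

### 4.1. *The Search Direction*

Let $w$ be admissible, and let $M=BW$ be as in a $1$-frame. We are given numbers $a_j\ge\sqrt{w_j}$ with $\sum_ja_j^2\le2\Omega$, vectors $s^\circ\in\mathcal K$ and $\beta\in\mathbf R^k$, and parameters $\gamma\ge1$ and $\tau\le1$ with $\gamma,1/\tau=\tilde O(1)$. We assume that some $x^\circ\in\mathcal K$, which need not be known, satisfies

$$M^Tx^\circ=\beta,\qquad(x^\circ)^Ts^\circ\le5\Omega,\qquad\sum_j\sqrt{w_j}(\|x^{\circ j}\|+\|s^{\circ j}\|)\le\gamma\Omega.\tag{7}$$

The task is to find $(X,S)\in\mathcal C((a_j^2/4)_j)$ and vectors $\tilde x$, $\zeta$, $\tilde s=s^\circ+M\zeta$ with

$$\|\tilde x^j-X^j\|,\ \|\tilde s^j-S^j\|\le\tau\sqrt{w_j},\qquad\|M^T\tilde x-\beta\|_\infty\le\tau,\qquad g:=(s^\circ)^T\tilde x+\beta^T\zeta\le\Omega.\tag{8}$$

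We work in $\mathbf R^n\times\mathbf R^n\times\mathbf R^k$, divided into *blocks* $J$ with weights and amplitudes $(w_J,a_J)$. The blocks are:

- the cones of the first factor, with $(w_j,a_j)$;
- the cones of the second factor, with $(w_j,\sqrt{w_j})$;
- the coordinates of the third factor, with $(1,1)$.

Put $d=3\Omega+k=\tilde O(\Omega)$ and

$$\kappa_J(u)=\frac{a_J}{\sqrt{w_J}}\psi\Big(\frac{u^J}{\sqrt{w_J}}\Big),\qquad\Psi(u)=\sum_Jw_J\kappa_J(u),\qquad\|u\|_*=\max_J\frac{\|u^J\|}{\sqrt{w_J}}.$$

Then $\kappa_J\ge1$ and $\Psi(0)\le d$. By Lemma 2.3, $\|u\|_*\le\log(4\Psi(u))$, and block $J$ of $\nabla^2\Psi$ has norm at most $2\kappa_J$.

On the first factor define

$$X^j=\tfrac12a_j\exp(u^j/\sqrt{w_j}),\qquad S^j=\tfrac12a_j\exp(-u^j/\sqrt{w_j}).$$

Thus $(X,S)\in\mathcal C((a_j^2/4)_j)$ and $X^TS\le\Omega/2$. Write $z=\nabla\Psi(u)=(X-S;\,p;\,q)$, and set

$$r=\begin{pmatrix}p-X\\s^\circ+Mq+X-S-p\\M^Tp-\beta\end{pmatrix},\qquad Q=\begin{pmatrix}-I&I&0\\2I&0&M\\0&M^T&-I\end{pmatrix},\qquad F=Qr.$$

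Note that $\|Q\|\le3$. Denoting the three parts of a vector by subscripts, we take $\tilde x=p-r_2$ and $\zeta=q+r_3$.

**Lemma 4.1.** *For every $u$,*

$$\tilde x-X=-F_1,\qquad\tilde s-S=F_1+F_2,\qquad M^T\tilde x-\beta=-F_3,\tag{9}$$

$$z^TF=\|r\|^2+g-X^TS,\tag{10}$$

$$g\ge(x^\circ-s^\circ)^TF_1+(x^\circ)^TF_2-5\Omega.\tag{11}$$

*Proof.* Since $r_1+r_2=s^\circ+Mq-S$, (9) is immediate. Collecting terms,

$$z^TF=r_1^T(r_1+p+S)+r_2^T(r_2+p-s^\circ)+r_3^T(r_3+\beta-q).$$

Moreover, $p^T(r_1+r_2)+S^Tr_1-q^Tr_3=p^Ts^\circ+\beta^Tq-X^TS$. This proves (10). Finally, $\beta^T\zeta=(x^\circ)^T(\tilde s-s^\circ)$, so (11) follows from (7), (9) and $(s^\circ)^TX+(x^\circ)^TS\ge0$. □

The idea is to follow $\dot u=-F$. By (10) and (11), $\Psi$ grows slowly, so $\|u\|_*$ stays logarithmic and the time average of $F$ becomes small. We simulate this motion by sampling.

Divide the coordinates of cone $j$ greedily into at most $w_j^0$ *chunks*, each having $O(m\log 2n)$ coordinates and $O(m\log 2n)$ nonzeros in the corresponding rows of $B$. Use the same division in both copies of $\mathbf R^n$. Each coordinate of $\mathbf R^k$ is also a chunk. Add empty chunks to bring their number to $d$.

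Choose an integer $T=\tilde O(1)$ such that, with $\Lambda=\log(2400Td^2)$,

$$T\ge\max\{10(4+\gamma\Lambda),\ 14\Lambda/\tau,\ 56d/\Omega\}.\tag{12}$$

For a large integer constant $C_2$, put

$$\eta=\frac1{C_2T^3},\qquad K'=\frac{Td}\eta,\qquad\delta=\frac1{26T(\log_2K'+1)}.$$

A *dyadic interval* has the form $[i2^\ell,(i+1)2^\ell]$ with integers $i,\ell\ge0$. Besides $u_t$ we keep a delayed copy $\bar u_t$. From now on $r_t,F_t,z_t,g_t$ denote values at $\bar u_t$.

**Algorithm 2:** *The sampled step*

1. Put $u_0=\bar u_0=0$.
2. For $t=0,\dots,K'-1$:
   - If $\Psi(\bar u_t)>4Td$, stop with failure.
   - Draw a chunk $I$ with probability $(1+\|r_t^I\|^2)/(d+\|r_t\|^2)$.
   - Let $\hat r_t$ equal $d\,r_t^I$ on $I$ and zero elsewhere. Put
$$h_t=\frac{\eta}{d(1+\|r_t^I\|^2)},\qquad u_{t+1}=u_t-h_tQ\hat r_t.$$
   - *Refresh* block $J$, that is, put $\bar u^J_{t+1}=u^J_{t+1}$, if there is a dyadic interval $[t',t+1]$ such that $J$ has not been refreshed after time $t'$ and
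$$\kappa_J(\bar u_{t'})\|u^J_{t+1}-u^J_{t'}\|^2\ge\delta^2w_J.$$
   - Leave the other blocks of $\bar u$ unchanged.
3. Return the averages of $X,S,\tilde x,\zeta$ at the points $\bar u_t$, with weights $h_t$.

### 4.2. *An Upper Bound For $\Psi$*

**Lemma 4.2.** *Under (7), Algorithm 2 returns a solution of (8) with probability at least $0.9$.*

*Proof.* Sums run over the executed steps $t<t^*$. Put $H=\sum h_t\le T$.

*The delay.* The time since the last refresh of $J$ is a union of at most $2(\log_2K'+1)$ dyadic intervals, none of which caused a refresh. Therefore

$$\sqrt{\kappa_J(\bar u_t)}\,\|u_t^J-\bar u_t^J\|\le\frac{\sqrt{w_J}}{13T}\qquad(t\le t^*).\tag{13}$$

Also $\|u_{t+1}-u_t\|\le3\eta/2$. By Lemma 2.3, on the convex hull of $\bar u_t,u_t,u_{t+1}$, each $\kappa_J$ stays within a factor $3/2$ of $\kappa_J(\bar u_t)$. For $t<t^*$, (13) then gives

$$\|\nabla\Psi(u_t)-z_t\|^2\le\frac{9\cdot4Td}{169T^2},\qquad|(\nabla\Psi(u_t)-z_t)^TF_t|\le\frac12\|r_t\|^2+\frac dT.\tag{14}$$

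Moreover $\|X\|+\|S\|+\|p\|+\|q\|\le\sqrt2\Psi$. Hence $\|r_t\|$ and $\|\nabla\Psi(u_t)\|$ are $O(Td)$.

*The noise.* We have $\mathbb E_th_t=\eta/(d+\|r_t\|^2)$ and $\mathbb E_t(h_t\hat r_t)=(\mathbb E_th_t)r_t$. Thus

$$u_{t+1}-u_t=-h_tF_t+Y_t,\qquad Y_t=h_tQ(r_t-\hat r_t),\qquad\mathbb E_tY_t=0.$$

Let $v_I$ be the normalized nonzero vectors $r_t^I$, padded with zeros. They are orthonormal. For any matrix $V$,

$$\mathbb E_t\|Vh_t\hat r_t\|^2\le\frac{\eta^2}d\sum_I\|Vv_I\|^2.$$

If $V$ is block row $J$ of $Q$, the last sum is at most $2w_j$, $4w_j+\|M^j\|_F^2$ or $2$, for the three kinds of block respectively. By (F3) it is at most $5w_J$. Also $\mathbb E_th_t^2\|r_t\|^2\le\eta^2/d$, because $h_t\le\eta/d$. Consequently, for any vector $v$ determined by the past,

$$\mathbb E_t\|u^J_{t+1}-u^J_t\|^2\le\frac{5\eta^2w_J}d,\qquad\mathbb E_t\|Y_t^J\|^2\le\frac{28\eta^2w_J}d,\qquad\mathbb E_t(v^TY_t)^2\le\frac{36\eta^2\|v\|^2}d.\tag{15}$$

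Consider the sums

$$\Sigma_1=\frac32\sum_t\sum_J\kappa_J(\bar u_t)\|u_{t+1}^J-u_t^J\|^2,\qquad\Sigma_2=\sum_t\nabla\Psi(u_t)^TY_t,$$

$$\Sigma_3=\sum_t\big(h_t(d+\|r_t\|^2)-\eta\big).$$

By (15), $\mathbb E\Sigma_1=O(\eta T^2d)$. The sums $\Sigma_2$ and $\Sigma_3$ are stopped martingales whose increments have conditional variance $O(\eta^2T^2d)$. Their second moments are therefore $O(\eta T^3d^2)$. Finally, $\|Y_t\|=O(\eta T)$ and $\sum_t\mathbb E_t\|Y_t^J\|^2\le28\eta Tw_J$, so Lemma 2.4(d) applies to each $Y_t^J/\sqrt{w_J}$.

For $C_2$ large, Markov's inequality and a union bound over the at most $d$ blocks give, with probability at least $0.9$,

$$\Sigma_1,\ |\Sigma_2|,\ |\Sigma_3|\le d,\qquad\Big\|\sum Y_t\Big\|_*\le\log(100d).$$

We assume these inequalities from now on.

*The potential.* Taylor's formula, (10) and (14) yield

$$\Psi(u_{t^*})+\sum h_t\Big(\frac12\|r_t\|^2+g_t-\frac\Omega2\Big)\le\Psi(0)+d+\Sigma_1+\Sigma_2\le4d.\tag{16}$$

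We have $\Psi(u_{t^*})\le\frac32\Psi(\bar u_{t^*-1})\le6Td$ and $\sum h_tF_t=\sum Y_t-u_{t^*}$. Hence

$$\Big\|\sum h_tF_t\Big\|_*\le\Lambda.\tag{17}$$

By (7), (11) and (17), $\sum h_tg_t\ge-2\gamma\Omega\Lambda-5\Omega H$. Inserting this in (16), and using (12) and $\Omega\le d/3$, we get

$$\Psi(u_{t^*})+\frac12\sum h_t\|r_t\|^2\le\frac{Td}{10}+2dH.\tag{18}$$

Thus $\Psi(\bar u_{t^*})\le\frac32\cdot2.1\,Td<4Td$. So the algorithm does not fail, and $t^*=K'$. Now $|\Sigma_3|\le d$ and (18) give $Td-d\le5dH+Td/5$, whence $H\ge T/7$.

By (17), the average of $F$ has $\|\cdot\|_*$-norm at most $7\Lambda/T\le\tau/2$. By (16), the average of $g$ is at most $\Omega/2+28d/T\le\Omega$. The relations (9) are affine, so they survive averaging. Together with Lemma 2.1, this proves (8). □

### 4.3. *An Upper Bound For the Cost*

**Lemma 4.3.** *Under (7), a solution of (8) can be found in $\tilde O(m\Omega)$ expected operations.*

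*Proof.* *Representation.* Define $U$ by $U(y_1;y_2)=(0;\,By_1;\,W^Ty_2)$. Then

$$r=(p-X;\ s^\circ+X-S-p;\ -\beta)+U(Wq;\,B^Tp),$$

$$Qv=(v_2-v_1;\ 2v_1;\ -v_3)+U(Wv_3;\,B^Tv_2).$$

We store $r_t$, $u_t$ and, for each $\ell\le\log_2K'$, the increment of $u$ since the last multiple of $2^\ell$. Each is kept as $o+Uy$, with $o$ and $y\in\mathbf R^{2m}$ explicit.

Reading a chunk costs $\tilde O(m)$. A step changes $y$ and $O(1)$ chunks of $o$, at cost $\tilde O(m)$. Refreshing $J$ costs $\tilde O(mw_J)$. An increment is reset by undoing its updates. The weighted sums of $X,S,p,q$ on a block are brought up to date only at its refreshes and at the end.

Take a binary tree of depth $\ell_0=O(\log d)$ whose leaves are the chunks and in which every block is a node. Draw a normalized sign matrix $\Phi$ with $\tilde O(1)$ rows and $2n+k$ columns. At a node with coordinate set $V$, store $\Phi_VU_V$ and the vectors $\Phi_Vo_V$. Also store their versions in which the rows of each block $J$ are multiplied by $\sqrt{\kappa_J(\bar u)/w_J}$.

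Building the tree costs $\tilde O(md)$, and the update costs above grow by a factor $\tilde O(1)$. At any node we can now estimate the squared norm of a stored vector in $\tilde O(m)$ operations. Suppose for the moment that all estimates have relative error at most $1/(10\ell_0)$.

*Sampling.* The *mass* of a node is the sum of $1+\|r_t^I\|^2$ over its chunks. Descend from the root, choosing children in proportion to their estimated masses. The probability $\pi_I$ of reaching $I$ is known, and is at least $0.8$ times the desired probability. Accept $I$ with probability $(1+\|r_t^I\|^2)/(2\pi_I\tilde m)\le1$, where $\tilde m$ is the estimated mass of the root. An accepted chunk has exactly the desired distribution, and the expected number of attempts is $O(1)$.

*Refreshing.* At the end of a dyadic interval $[t',t]$, put

$$\Delta_J^2=\frac{\kappa_J\|u_t^J-u_{t'}^J\|^2}{\delta^2w_J},$$

where $\kappa_J$ is the value stored before the refreshes at time $t$. Enter a node only if its estimated sum of $\Delta_J^2$ is at least $1/2$, and test exactly every block reached. This finds all blocks with $\Delta_J\ge1$.

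Each entered node has $\sum\min\{1,\Delta_J^2\}\ge1/4$. The search therefore costs $\tilde O(m)(1+\sum_Jw_J\min\{1,\Delta_J^2\})$. If $J$ was refreshed strictly inside the interval, charge its term to that refresh. Each refresh is charged $O(\log K')$ times.

Let $\Xi$ be the sum of $w_J\min\{1,\Delta_J^2\}$ over all blocks and dyadic intervals, now with $\kappa_J=\kappa_J(\bar u_{t'})$. Every refresh of $J$ contributes $w_J$ to $\Xi$. Hence the run costs $\tilde O(m)(K'+\Xi)$, apart from repeated sampling attempts.

Since $\min\{1,(\alpha+\alpha')^2\}\le2\alpha+2\alpha'^2$ for $\alpha,\alpha'\ge0$, the Cauchy–Schwarz inequality bounds the contribution of one interval to $\Xi$ by

$$\frac2\delta\sqrt{4Td}\sum_{i=t'}^{t-1}h_i\|F_i\|+\frac2{\delta^2}\sum_J\kappa_J(\bar u_{t'})\Big\|\sum_{i=t'}^{t-1}Y_i^J\Big\|^2.$$

Terms after a failure are taken as zero. By (15) and $\mathbb E_ih_i\|r_i\|\le\eta/(2\sqrt d)$, this has expectation $\tilde O(t-t')$. Thus $\mathbb E\Xi=\tilde O(K')=\tilde O(\Omega)$.

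*Accuracy of the estimates.* While the estimates are accurate, the implementation has the transition probabilities of Algorithm 2, which do not involve $\Phi$. We can therefore couple it with a run of Algorithm 2 that is independent of $\Phi$, so that the two agree until the first inaccurate estimate. That run involves $O(K'd\log K')$ vectors. By Lemma 2.4(c), all of them are estimated accurately with probability at least $0.95$.

Stop a trial when its cost exceeds twenty times the bound on the expected cost. By Lemma 4.2, a trial succeeds with probability at least $0.8$. Conditions (8) can be checked in $\tilde O(m\Omega)$ operations, so we repeat until they hold. □

### 4.4. *Value For $\theta$*

The next lemma shows that $\theta=1/4$ is attainable for any admissible target weights.

**Lemma 4.4.** *Given a $\mu$-frame and admissible $\hat w$, a point of $\mathcal N(3\mu/4,\hat w)$ can be found in $\tilde O(m\Omega)$ expected operations.*

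*Proof.* Dividing $b,c,x,y,s,E$ by $\sqrt\mu$, we may assume $\mu=1$. Put

$$\hat x=G^{-T}x,\quad s^\circ=\hat s=Gs,\quad a_j^2=w_j+\hat w_j,\quad\gamma=50R,\quad\tau=\min\Big\{\frac1{12R},\frac1{100\rho}\Big\}.$$

Let $f_0=0$ and $i_0=\lceil\log_2(340nR)\rceil$. For $i=0,\dots,i_0$, solve (8) with $\beta=\beta_i:=M^T\hat x+f_i$, and put

$$f_{i+1}=2(\beta_i-M^T\tilde x_i).$$

We check (7) inductively. The vector $f_i$ lies in the range of $M^T$, hence of $Z$, and $\|f_i\|_\infty\le2\tau$. Take $h$ from (F4) for $f_i$, and put $\hat h=G^{-T}h$. Then

$$M^T\hat h=Z(Z^TZ)^{-1}Z^Tf_i=f_i,\qquad\pm\hat h\preceq\hat x/50.$$

By (F1) and (F2), both $\sum_j\sqrt{w_j}\hat x^j_1$ and $\sum_j\sqrt{w_j}\hat s_1^j$ are at most $16R\Omega$. So $x^\circ=\hat x+\hat h$ satisfies (7).

Put $x_i'=(\hat x+\tilde x_i)/2$ and $s_i'=(\hat s+\tilde s_i)/2$. By (8) and (F2),

$$x_i'\succeq X_i/2+\hat x/4,\qquad s_i'\succeq S_i/2.\tag{19}$$

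Let $\mathcal G_i=\hat s^Tx_i'+\hat x^Ts_i'-\hat x^T\hat s$. Since $\beta_i^T\zeta_i=2(\hat x+\hat h)^T(s_i'-\hat s)$, the last inequality of (8) gives

$$2\mathcal G_i\le\hat x^T\hat s+\Omega+2\hat h^T(\hat s-s_i')\le\hat x^T\hat s+\Omega+\tfrac1{25}(2\hat x^T\hat s+\mathcal G_i).$$

Hence $\mathcal G_i\le2.8\,\Omega$.

Let $x',s',X,S,\zeta$ be the averages over $i$ with weights proportional to $2^{-i}$. The identities $M^T(x_i'-\hat x)=f_i/2-f_{i+1}/4$ telescope. So $f=M^T(x'-\hat x)$ has $\|f\|_\infty\le2^{-i_0}$, and (F4) gives $|Ef|_x\le1/20$. Define

$$x^+=G^Tx'-Ef,\qquad y^+=y-W\zeta/2,\qquad s^+=G^{-1}s'.$$

Since $Z^TM^T=B^T$, we have $Ax^+=b$. Since $s'=\hat s+BW\zeta/2$, we have $A^Ty^++s^+=c$.

By (19), $G^{-T}x^+\succeq X/2$ and $Gs^+\succeq S/2$. Lemmas 2.1 and 2.2 then give $(x^+,s^+)\in\mathcal C(\hat w/16)$, which is more than required. Finally, by orthogonality,

$$(x^+)^Ts^+=s^Tx^++x^Ts^+-x^Ts\le2.8\,\Omega+\frac{4\Omega}{20}=3\Omega.$$

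The cost follows from Lemma 4.3. □

### 4.5. *Renewal of the Frame*

After a long step, a cone may have leverage far above its weight, which would violate (F3). We first construct a preconditioner that serves all cones except some of total weight at most $8m$.

**Lemma 4.5.** *Let $B\in\mathbf R^{n\times m}$ have rank $m$ and row blocks $B^j$, and let $w_j\ge1$. In $\tilde O(\mathrm{nnz}(B)+n+m^\omega)$ operations one can find a set $\mathcal J$ of indices and a matrix $D$ with the following properties. Each row and column of $D$ has at most one nonzero, of size at most $3\sqrt n$. W.h.p., $D$ has $O(mL)$ rows, $Z=DB$ has rank $m$, and:*

(i) $\sum_{j\notin\mathcal J}w_j\le8m$;

(ii) $\sum_{j\in\mathcal J}(B^j)^TB^j\preceq Z^TZ$, *and* $\operatorname{tr}(B^j(Z^TZ)^{-1}(B^j)^T)\le w_j$ *for* $j\in\mathcal J$;

(iii) $\|Zy\|_1\le O(L)\sum_j\sqrt{w_j}\|B^jy\|$ *for all* $y$;

(iv) *if each $w_j$ is at least twice the sum of the leverage scores of $B$ in block $j$, then $\mathcal J$ contains all indices.*

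*Proof.* For $\lambda\in(0,1]^N$, put

$$H(\lambda)=\sum_j\lambda_j(B^j)^TB^j,\quad\varphi_j(\lambda)=\operatorname{tr}(B^jH(\lambda)^{-1}(B^j)^T),\quad\mathcal T_j(\lambda)=\min\Big\{1,\sqrt{w_j/\varphi_j(\lambda)}\Big\}.$$

Let $C$ have row blocks $\sqrt{\lambda_j}B^j$, rows $c_i^T$ and leverage scores $\sigma_i$. The scores in block $j$ sum to $\lambda_j\varphi_j$. Hence $\sum_j\lambda_j\varphi_j=m$, and Lemma 2.4(a) provides estimates $\tilde\varphi_j\in[\varphi_j,2\varphi_j]$.

Start from $\lambda=(1,\dots,1)$ and iterate $\mathcal T$, using these estimates. In the metric $\max_j|\log_2(\lambda_j/\lambda'_j)|$, the map $\mathcal T$ contracts by $1/2$, and the estimates cause an error of at most $1/2$. The distance $\Delta$ between $\lambda$ and $\mathcal T(\lambda)$ starts at no more than $\frac12\log_2m$. Each iteration replaces it by at most $3/4+\Delta/2$. After $R$ iterations $\Delta\le2$, that is,

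$$\mathcal T_j(\lambda)/4\le\lambda_j\le4\mathcal T_j(\lambda).\tag{20}$$

Let $\mathcal J=\{j:\tilde\varphi_j\le w_j\}$. For $j\notin\mathcal J$ we have $\varphi_j>w_j/2$, so $\lambda_j\varphi_j\ge w_j/8$ by (20). This proves (i). Under the hypothesis of (iv), the iteration never moves and every index is in $\mathcal J$.

Put $\pi_i=\min\{1,C_0L\tilde\sigma_i+1/n\}\ge\sigma_i$. Draw independent Bernoulli variables $\chi_i$ with means $\pi_i$, and let $Z$ consist of the rows $3c_i^T/\sqrt{\pi_i}$ with $\chi_i=1$. By Chernoff's bound there are $O(mL)$ of them w.h.p. Lemma 2.4(b) gives $Z^TZ\succeq4H(\lambda)$. For $j\in\mathcal J$ we have $\varphi_j\le w_j$ and $\lambda_j\ge1/4$, which proves (ii).

For (iii), let $\mathcal Y=\{y:\sum_j\sqrt{w_j}\|B^jy\|\le1\}$. By (20), every $y\in\mathcal Y$ satisfies

$$\sum_i\sqrt{\sigma_i}|c_i^Ty|\le\sum_j\lambda_j\sqrt{\varphi_j}\|B^jy\|\le4.\tag{21}$$

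Also $\sum_i|c_i^Ty|\le\sqrt n$. Hence $\mathbb E\|Zy\|_1=3\sum_i\sqrt{\pi_i}|c_i^Ty|=O(\sqrt L)$ on $\mathcal Y$.

Let $g_i=\varepsilon_i\chi_i/\sqrt{\pi_i}$ with random signs $\varepsilon_i$, and let $\Pi$ project orthogonally onto the range of $C$. By (21), for $y\in\mathcal Y$,

$$|g^TCy|=|(\Pi g)^TCy|\le4\max_{\sigma_i>0}\frac{|(\Pi g)_i|}{\sqrt{\sigma_i}}.$$

Since $|\Pi_{il}|\le\sqrt{\sigma_i\sigma_l}$, each $(\Pi g)_i/\sqrt{\sigma_i}$ is a sum of independent symmetric terms bounded by $1$, with total variance $1$. Its exponential therefore has mean at most $3$. Lemma 2.4(e) now gives

$$\mathbb E\exp\Big(\frac1{48}\sup_{y\in\mathcal Y}\big|\|Zy\|_1-\mathbb E\|Zy\|_1\big|\Big)\le6n.$$

Markov's inequality proves (iii). □

We do not look for a single point at which all cones are served. It suffices that each cone is served in one of the $R$ rounds.

**Lemma 4.6.** *Starting from a $\mu$-frame, a main iteration of Algorithm 1 produces a $(3\mu/4)$-frame w.h.p., in $\tilde O(m\Omega+m^\omega)$ expected operations. A $3\xi^2$-frame at the point (5) can be constructed w.h.p. at the same cost.*

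*Proof.* By Lemma 4.5(i), each doubling adds at most $8m$ to the total weight. So every $w^{(l)}$ is admissible. A cone still open after round $l$ has $2^{l-1}\le w_j^{(l)}\le8m$. As $2^{R-1}>8m$, each cone $j$ is first closed in some round $l(j)\le R$.

Write $\mu^+=3\mu/4$. The new frame consists of

$$(x,y,s)=\frac1R\sum_l(x_l,y_l,s_l),\qquad w_j=w_j^{(l(j))}=w_j^{(R)},\qquad G^j=G^j_{l(j)},$$

$$E=\sqrt{\mu^+}\,(G_1^TD_1^T,\dots,G_R^TD_R^T),$$

with $E$ kept in factored form. To verify (F1)–(F4), normalize so that $\mu^+=1$. Then $Z$ is the stack of the matrices $Z_l=D_lB_l$, where $B_l=G_lA^T$.

The gap is affine on feasible triples, which gives (F1). By Lemma 2.2,

$$(G_l^{-T}x_l)^j=(G_ls_l)^j\succeq\tfrac14\sqrt{w_j^{(l)}}\,e^j.\tag{22}$$

Since $x\succeq x_l/R$ and $s\succeq s_l/R$, (F2) follows.

By Lemma 4.5(ii), $B^TB\preceq\sum_lZ_l^TZ_l=Z^TZ$, so $\|M\|\le1$. Moreover,

$$\|M^j\|_F^2=\operatorname{tr}(B^j(Z^TZ)^{-1}(B^j)^T)\le w_j,$$

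because $Z^TZ\succeq Z_{l(j)}^TZ_{l(j)}$. This is (F3).

For (F4), let $f=(f_1;\dots;f_R)$ with $\|f\|_\infty\le1$. By Lemma 4.5(iii) and the Hahn–Banach theorem, there are vectors $h_l$ with

$$B_l^Th_l=Z_l^Tf_l,\qquad\|h_l^j\|\le O(L)\sqrt{w_j^{(l)}}.$$

By (22), $\pm G_l^Th_l\preceq O(L)x_l$. So $h=\sum_lG_l^Th_l$ satisfies $Ah=AEf$ and $|h|_x=O(LR)$. This is at most $\rho$ for a suitable absolute constant $C_1$. In the same way, $\|D_l^Tf_l\|\le3n$ gives $|Ef|_x\le12\sqrt2nR\le17nR$.

Computing $W$ takes $\tilde O(m^\omega)$ operations. Lemmas 4.4 and 4.5 bound the remaining cost.

For the initial frame, use the point (5) and the weights (3) in all $R$ rounds. On the original cones we may take $G_l^j=I$. Appending a column to $A^T$ raises the leverage of a block by at most $1$, and appending rows does not raise it. Each new cone has leverage at most $1$. So Lemma 4.5(iv) closes all cones in the first round, and the verification above applies. □

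### 4.6. *Complexity Analysis*

We return to the original data and state the main result.

**Theorem 4.7.** *Let $A$ have rank $m$. Suppose that $(P)$ and $(D)$ have optimal solutions with $(x^*)^Ts^*=0$ and $x^*+s^*\preceq\xi e$, and let $0<\epsilon\le\epsilon_0$. With probability at least $3/4$, Algorithm 1 returns an $\epsilon$-optimal solution after at most*

$$4\log\frac{\max\{2N\xi^2,\|r_b^0\|,\|r_c^0\|\}}\epsilon+O(\log 2n)$$

*main iterations and, in the model of Section 2,*

$$\tilde O\Big(\big(\mathrm{nnz}(A)+n+Nm+m^\omega\big)\log\frac{2\epsilon_0}\epsilon\Big)$$

*operations. With restarts, the output is always $\epsilon$-optimal, and the expected number of operations obeys the same bound.*

*Proof.* The enlarged problem has $m+1$ equations, $N+2$ cones and $\mathrm{nnz}(A)+O(n)$ stored entries. So (2) holds in terms of the original data, and $K$ satisfies the stated bound.

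Since $\log K=O(L)$, a union bound shows that the initialization and all frame constructions succeed with probability at least $0.9$. In that case the final gap is at most $\nu\Omega\xi^2$, where

$$\nu=12(3/4)^K\le\frac\epsilon{7\Omega^2\epsilon_0}\le1.$$

By Lemma 3.2, the output is $\epsilon$-optimal.

By Lemma 4.6, the expected cost up to the end of the run, or up to the first invalid frame, is $\tilde O(K(m\Omega+m^\omega))$. Stop the run at ten times this bound. By Markov's inequality, the run still succeeds with probability at least $0.8$. Finally, $\epsilon$-optimality can be tested in $O(\mathrm{nnz}(A)+n)$ operations, so unsuccessful runs can be detected and repeated. □

## 5. CONCLUDING REMARKS

Under the hypotheses of [12, Theorem 4.7], we have replaced $35N$ NT systems per unit of $\log(\epsilon_0/\epsilon)$ by $\tilde O(\mathrm{nnz}(A)+n+Nm+m^\omega)$ expected operations. The dimensions of the cones enter only through the input size. If $\mathrm{nnz}(A)\ge Nm$, this equals the bound of Lemma 2.4(a) for a single least-squares problem with matrix $A^T$.

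The result has three limits. First, the method is randomized and is analyzed in exact arithmetic, so we make no claim about bit complexity or practical speed. Second, a main iteration consists of $\tilde O(\Omega)$ sequential sampled steps, so the theorem does not improve parallel depth or bound the number of full NT steps of the earlier algorithms. Third, when $\mathrm{nnz}(A)$ is far below $Nm$, other methods can be faster, such as [15] for LO. We do not know whether the term $Nm$ can be removed.
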